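# Multivariate Rank and Generalized Rank Regression with Proportionally Many Responses and Normal Scale Mixture Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Salman and McKean obtained the limiting distributions of their transformation-retransformation R and GR estimates for a fixed number $d$ of responses. We let $d$ grow with the sample size $n$. The errors are normal scale mixtures whose scale variable has finite moments of orders $2$ and $-2$. The number of regressors is fixed, and the design, scores and weights satisfy regularity conditions. It is proved that both estimates keep their fixed-dimension normal limit whenever $\limsup d/n<1$. This holds for any fixed number of contrasts and any nonsingular covariance matrix, although the transformation matrix is inconsistent when $d/n$ has a positive limit. For $d\ge n$ the transformation does not exist. Averaging over rotations gives fully affine equivariant estimates, which are asymptotically normal in the same range with no larger variance. With Wilcoxon scores and $d\to\infty$, the averaged R slopes are at least as efficient as least squares throughout this error class.

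**Keywords:** Affine equivariance; Asymptotic distributions; GR-estimators; High dimension; R-estimators; Tyler's scatter matrix.

## 1 Introduction

Consider the multivariate linear model
$$Y=X\mathcal B+\mathcal E, \tag{1.1}$$
in which $Y$ is $n\times d$, $X$ is $n\times(p+1)$, and the rows of $\mathcal E$ are independent and identically distributed. The least squares (LS) estimate of a contrast $\mathcal Bv$ depends only on $Yv$, so its accuracy does not depend on $d$. It is inefficient, however, for heavy tailed errors.

Davis and McKean (1993) fit each response by ranks. Chakraborty and Chaudhuri (1997) and Chakraborty (1999) make componentwise fits in a data-driven coordinate system and then transform back. Salman and McKean (2013) take the coordinates from Tyler's (1987) scatter matrix of the LS residuals. They derive normal limits for the resulting TRR and TRGR estimates when $d$ is fixed, and they note that these estimates lack rotation equivariance.

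Affine equivariant rank estimates were given by Ollila, Oja and Koivunen (2003) and Zhou (2010). Optimal transport ranks were used by Yang and Wang (2024), whose error bounds deteriorate with $d$. They were also used by Ding, Jiang, Li and Xue (2026), who prove asymptotic normality and an efficiency bound without symmetry assumptions. All of these normal limits are for fixed $d$.

In growing dimension, Tyler's matrix was studied by Dümbgen (1998), Zhang, Cheng and Singer (2016), and Romanov, Kur and Nadler (2023). Feng (2026) surveys high-dimensional inference for elliptical data. We know of no limiting distribution for a transformation-retransformation rank regression estimate with $d$ proportional to $n$.

In this paper we extend the limit theorems of Salman and McKean from fixed $d$ to all sequences with $\limsup d/n<1$. Neither the estimates nor the limiting covariances change, and no sparsity or eigenvalue condition is placed on the error covariance. The fixed-$d$ proof rests on the consistency of the transformation matrix, which fails in this range. We compare the transformed errors with a uniformly distributed orthonormal frame instead, and control the retransformation by a martingale argument. The method applies to any univariate estimate that is equivariant, is asymptotically linear, and satisfies a moment bound (Theorem 4.4). It also covers a fully affine equivariant version of the estimates (Theorem 4.5).

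The price is a narrower error model. We assume normal scale mixtures with two moment conditions. By Schoenberg's (1938) theorem, scale mixtures are the only elliptical models in which $d\to\infty$ while the standardized marginal law stays fixed. Our conditions on the design and scores are also somewhat stronger than the classical ones. Thus the results below do not replace the fixed-$d$ theory for nonelliptical errors.

Section 2 defines the estimates and Section 3 gives an example. The theorems are stated in Section 4, efficiency is treated in Section 5, and the main proofs are in the Appendix.

## 2 Transformation-Retransformation R and GR Estimators

Write $X=(1_n,X_c)$, where the rows $x_i'$ of $X_c$ are centered. The first row of $\mathcal B$ then contains the intercepts at the mean of the design. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

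Let $\hat b:\mathbb R^n\to\mathbb R^{p+1}$ be a univariate regression estimate. It acts on a matrix column by column. The algorithm has three steps.

1. **Transformation Step.** Compute the matrix $\hat T$ of Section 2.1 and form $Y\hat T^{-1}$.
2. **Estimation Step.** Compute $\hat b(Y\hat T^{-1})$.
3. **Retransformation Step.** Set $\hat{\mathcal B}=\hat b(Y\hat T^{-1})\hat T$.

### 2.1 Transformation Step

Let $\hat\varepsilon_i$ be the LS residuals. Tyler's matrix is the positive definite solution of
$$\hat V=\frac dn\sum_{i=1}^n\frac{\hat\varepsilon_i\hat\varepsilon_i'}{\hat\varepsilon_i'\hat V^{-1}\hat\varepsilon_i}. \tag{2.1}$$
Write $\hat V=\hat T'\hat T$, where $\hat T$ is upper triangular with positive diagonal. The scale of $\hat V$ does not affect the estimates. When the responses are listed in reverse order, $(\hat T')^{-1}$ becomes a multiple of the matrix $\hat A$ of Salman and McKean.

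If (2.1) does not have a solution that is unique up to scale, we define all the estimates to be LS. Under our assumptions this event has probability tending to zero.

### 2.2 R-Estimation Step

Let $\varphi$ be nondecreasing with $\varphi(1-u)=-\varphi(u)$, and put $a(i)=\varphi(i/(n+1))$. Jaeckel's (1972) dispersion is $\mathcal D(y)=\sum_i a(i)y_{(i)}$.

The slope estimate $\hat\beta$ minimizes $\mathcal D(y-X_c\beta)$. If the minimizer is not unique, we take the centroid of the set of minimizers. The intercept estimate $\hat\beta_0$ is the usual median of $y-X_c\hat\beta$. With $\hat b=(\hat\beta_0,\hat\beta')'$ the algorithm gives $\hat{\mathcal B}_{TRR}$.

### 2.3 GR-Estimation Step

The estimate $\hat{\mathcal B}_{TRGR}$ is defined in the same way from Sievers' (1983) dispersion
$$\mathcal D(y)=n^{-1}\sum_{i<j}b_{ij}|y_i-y_j|.$$
The weights $b_{ij}=b_{ji}\in[0,1]$ depend only on $X$. Let $W$ be the symmetric matrix with $y'Wy=n^{-1}\sum_{i<j}b_{ij}(y_i-y_j)^2$.

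### 2.4 Equivariance Properties

Both dispersions are seminorms that vanish on constant vectors. Hence
$$\hat b(\lambda y+X\theta)=\lambda\hat b(y)+\theta\qquad(\lambda\in\mathbb R,\ \theta\in\mathbb R^{p+1}). \tag{2.2}$$

Replacing $\hat T$ by $O\hat T$ and averaging over all orthogonal matrices $O$ gives the *averaged estimate*
$$\bar{\mathcal B}=d\int\hat b(Y\hat T^{-1}u)\,u'\,d\sigma(u)\;\hat T, \tag{2.3}$$
where $\sigma$ is the uniform law on the unit sphere of $\mathbb R^d$. This way of averaging over directions is that of the projection median of Durocher and Kirkpatrick (2009).

**Lemma 2.1.** *If (2.2) holds, then $\bar{\mathcal B}(YA+X\mathcal B_0)=\bar{\mathcal B}(Y)A+\mathcal B_0$ for every $\mathcal B_0$ and every nonsingular $A$. The same is true of $\hat{\mathcal B}$ when $A$ is upper triangular.*

*Proof.* The term $X\mathcal B_0$ does not affect $\hat V$, while $A$ changes it to $A'\hat VA$. The new triangular factor is therefore $O\hat TA$ for some orthogonal $O$. This $O$ disappears from (2.3) because $\sigma$ is invariant. If $A$ is upper triangular, then $O$ is diagonal with entries $\pm1$, and it cancels in $\hat{\mathcal B}$ by (2.2). ∎

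## 3 Example

Suppose that each error vector is multivariate normal, except that with a fixed probability it is multiplied by a constant. Let $d\to\infty$ with $d\le0.99n$, and let the covariance matrix be any nonsingular matrix. Table 1 gives the limiting efficiencies of the Wilcoxon slope estimates relative to LS. They are computed from (5.1) and are the same for every contrast.

**Table 1:** Asymptotic efficiencies relative to LS

| Errors | TRR | Averaged TRR |
|---|---|---|
| Normal | 0.955 | 1.000 |
| 10% multiplied by 3 | 1.373 | 1.476 |
| 20% multiplied by 10 | 9.43 | 10.97 |

The TRR column consists of the familiar univariate Wilcoxon efficiencies. To first order, nothing is lost by estimating a transformation with nearly $n^2/2$ entries.

## 4 Theory

The quantities $d$, $\Sigma$, $X$ and $\mathcal B$ may depend on $n$. We assume the following.

**A1.** The errors are $\varepsilon_i=\rho_i\Sigma^{1/2}g_i$, where $\Sigma$ is positive definite, $g_i\sim N_d(0,I)$, and all $\rho_i$ and $g_i$ are independent. The $\rho_i$ are copies of a variable $\rho>0$ whose law is fixed, and $E\rho^2+E\rho^{-2}<\infty$.

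**A2.** The number $p$ is fixed, $n^{-1}X_c'X_c\to\Lambda>0$, and $\max_i|x_i|^2=O(n^{1-\nu})$ for some $\nu\in(0,1]$.

**A3.** $\limsup d/n<1$.

**A4.** The score function is as in Section 2.2, with $\int\varphi^2=1$ and $\int|\varphi|^m<\infty$ for all $m$. Either it is the sign score, or on some interval it is differentiable with derivative bounded away from zero.

Assumption A1 covers normal and contaminated normal errors, and multivariate $t$ errors with more than two degrees of freedom. Assumption A4 covers sign, Wilcoxon and normal scores. The constant 1 in A3 cannot be increased, since for $d>n-p-1$ the residuals do not span $\mathbb R^d$ and (2.1) has no solution.

Let $F$ and $f$ be the distribution function and density of $\rho g_0$, where $g_0\sim N(0,1)$ is independent of $\rho$. The density is symmetric, positive, bounded and absolutely continuous. Its Fisher information is at most $E\rho^{-2}$, by the Cauchy–Schwarz inequality. Define
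$$\tau_S=\frac1{2f(0)},\qquad \frac1\tau=-\int\varphi(F(x))f'(x)\,dx,$$
$$\psi_S(x)=\tau_S\operatorname{sgn}x,\qquad\psi_\varphi(x)=\tau\varphi(F(x)).$$
For the GR estimate, $\varphi$ denotes the Wilcoxon score $\sqrt{12}(u-1/2)$.

Throughout, $s$ is fixed and $L$ is any sequence of nonrandom $d\times s$ matrices with $L'\Sigma L=I_s$. Any $s$ linearly independent contrasts can be normalized in this way.

### 4.1 Behavior of the Transformation Matrix

Let $D=\operatorname{diag}(\rho_i)$ and let $G$ have rows $g_i'$. Write $G=QR$, where $Q'Q=I_d$ and $R$ is upper triangular with positive diagonal. Then $D$, $Q$ and $R$ are independent, and $Q$ is uniformly distributed.

Let $M$ be the solution of (2.1) for the response matrix $DQ$, scaled to have trace $d$. The solution for $DG$ is then $R'MR$.

**Theorem 4.1.** *Under A1–A3, $M$ exists and is unique with probability tending to one, and $\|M-I\|_F+\|M^{-1}\|=O_p(1)$. If $d/n\to0$, then $\|M-I\|_F=o_p(1)$.*

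This auxiliary result does not assert consistency of $\hat V$. If $d/n\to\gamma>0$, it shows that $R'MR/n$ has the same nondegenerate Marčenko–Pastur limiting spectrum as $G'G/n$. Hence no multiple of $\Sigma^{-1/2}\hat V\Sigma^{-1/2}$ approaches the identity.

### 4.2 Asymptotic Normality of $\hat{\mathcal B}_{TRR}$

**Theorem 4.2.** *Assume A1–A4. Let $\hat{\mathcal B}=\hat{\mathcal B}_{TRR}$ and $\Omega=\operatorname{diag}(\tau_S^2,\ \tau^2\Lambda^{-1})$. Then*
$$\sqrt n\operatorname{vec}\{(\hat{\mathcal B}-\mathcal B)L\}\xrightarrow{\ \mathcal D\ }N(0,I_s\otimes\Omega). \tag{4.1}$$
*If $d\to\infty$, then also*
$$\frac nd(\hat{\mathcal B}-\mathcal B)\Sigma^{-1}(\hat{\mathcal B}-\mathcal B)'\xrightarrow{\ P\ }\Omega. \tag{4.2}$$

For fixed $d$, (4.1) is Theorem 4.2 of Salman and McKean specialized to A1 and a centered design.

Standard errors do not require an estimate of $\Sigma$. The vector $Yv$ follows a univariate linear model with scale parameters $\tau_S(v'\Sigma v)^{1/2}$ and $\tau(v'\Sigma v)^{1/2}$. Any consistent, scale equivariant univariate estimates of these can be used.

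### 4.3 Asymptotic Normality of $\hat{\mathcal B}_{TRGR}$

For the weights we use the usual condition.

**B1.** $n^{-1}X_c'WX_c\to\Lambda_1>0$ and $n^{-1}X_c'W^2X_c\to\Lambda_2>0$.

**Theorem 4.3.** *Under A1–A3 and B1, both conclusions of Theorem 4.2 hold for $\hat{\mathcal B}_{TRGR}$, with $\Omega=\operatorname{diag}(\tau_S^2,\ \tau^2\Lambda_1^{-1}\Lambda_2\Lambda_1^{-1})$.*

Both theorems follow from a result that uses only univariate properties of $\hat b$. Let $y\in\mathbb R^n$ have independent entries with law $F$, and consider these conditions.

**U1.** The map $\hat b$ is measurable and locally bounded, and satisfies (2.2).

**U2.** For $j=0,\dots,p$ we have $\sqrt n\,\hat b_j(y)=\sum_ic_{ij}\psi_j(y_i)+o_p(1)$. Here each $\psi_j\in L^2(F)$ is a fixed odd function, $\max_{i,j}|c_{ij}|\to0$, and $\sum_ic_{ij}c_{ik}$ converges for all $j,k$.

**U3.** $\limsup_nE\big[|\sqrt n\,\hat b(y)|^m;\ |y|\le n\big]<\infty$ for every $m$.

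**Theorem 4.4.** *Under A1–A3 and U1–U3, both conclusions of Theorem 4.2 hold for $\hat{\mathcal B}$, with $\Omega$ equal to the covariance matrix of the normal limit of $\sqrt n\,\hat b(y)$.*

### 4.4 Asymptotic Normality of $\bar{\mathcal B}$

For odd $\psi\in L^2(F)$, put $\ell(r)=E[g_0\psi(rg_0)]$. With $g\sim N_d(0,I)$ independent of $\rho$, define
$$v_d(\psi)=d\,E\Big|\int\psi(\rho g'u)\,u\,d\sigma(u)\Big|^2,\qquad v_\infty(\psi)=E\,\ell(\rho)^2 .$$

**Theorem 4.5.** *Assume the conditions of Theorem 4.2 or 4.3, and let $d\to d_0\in\{2,3,\dots,\infty\}$. Then the corresponding averaged estimate satisfies (4.1), with $\tau_S^2$ and $\tau^2$ replaced by $v_{d_0}(\psi_S)$ and $v_{d_0}(\psi_\varphi)$. Moreover $v_{d_0}(\psi_S)<\tau_S^2$ and $v_{d_0}(\psi_\varphi)\le\tau^2$. The last inequality is strict unless $\psi_\varphi$ is linear almost everywhere.*

## 5 Efficiency

By Theorem 4.2, the efficiency of the TRR slopes relative to LS is the univariate value $E\rho^2/\tau^2$. Under A1–A3, the classical lower bounds therefore remain valid: 0.864 for Wilcoxon scores and 1 for normal scores. Averaging removes the Wilcoxon loss.

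**Corollary 5.1.** *Assume A1–A3 and $d\to\infty$. The slopes of the averaged Wilcoxon R estimate have asymptotic efficiency at least one relative to LS, with equality only for normal errors.*

*Proof.* Put $\lambda(r)=E(r^2+\rho^2)^{-1/2}$. Then $Ef(rg_0)=\lambda(r)/\sqrt{2\pi}$ and $\int f^2=E\lambda(\rho)/\sqrt{2\pi}$. Since $\psi_\varphi=(F-1/2)/\int f^2$, Gaussian integration by parts gives $\ell(r)=r\lambda(r)/E\lambda(\rho)$. Thus
$$\tau^2=\frac{\pi}{6\{E\lambda(\rho)\}^2},\qquad v_\infty(\psi_\varphi)=\frac{E\{\rho^2\lambda(\rho)^2\}}{\{E\lambda(\rho)\}^2}. \tag{5.1}$$
The function $\lambda(r)$ is strictly decreasing and $r^2\lambda(r)$ is strictly increasing. Two applications of Chebyshev's association inequality give
$$E(\rho^2\lambda^2)\le E(\rho^2\lambda)\,E\lambda\le E\rho^2\,(E\lambda)^2 .$$
Equality holds only if $\rho$ is constant. ∎

A similar advantage of ranks over means was found for high-dimensional tests by Chakraborty and Chaudhuri (2017).

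## 6 Conclusion

Under the stated conditions, the TRR and TRGR estimates have the same limiting distributions for every growth rate with $\limsup d/n<1$. Their averages over rotations are fully affine equivariant and at least as efficient. The boundary case $d/n\to1$, errors without a variance, and nonelliptical errors in growing dimension are not covered.

## Appendix

All assertions concern convergence or tightness, so we may pass to subsequences. We assume that $d/n\to\gamma\in[0,1)$, and that $d$ is either constant or tends to infinity. The letters $C$ and $c_0$ denote positive constants that may change from line to line. Bounds are meant for all large $n$.

### A.1 The Transformation Matrix

We solve for the weights in Tyler's equation. The idea of inverting its Jacobian by means of lower bounds on most entries in each row comes from Zhang, Cheng and Singer (2016). Franks and Moitra (2020) use a related expansion property.

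Write $[t]$ for the diagonal matrix with diagonal $t$, and $e_i$ for the coordinate vectors. For $v\in\mathbb R^n$ put
$$\omega(v)=\min_{\#I\ge n/2}\Big(\sum_{j\in I}v_j^2\Big)^{1/2}.$$
This function is 1-Lipschitz.

**Lemma A.1.** *Let $Z$ be $n\times d$ of rank $d$, let $P$ be the projection on its column space, and put $\delta_i=nP_{ii}/d-1$. Suppose that $\omega(Pe_i)\ge\omega_0\sqrt{d/n}$ for all $i$, where $\omega_0>0$. If $|\delta|_\infty$ is below a positive constant depending only on $\omega_0$, then Tyler's equation for the rows of $Z$ has a solution that is unique up to scale. It is $Z'e^{[t]}Z$, where*
$$|t|_\infty\le8|\delta|_\infty/\omega_0^2,\qquad|t|\le8|\delta|/\omega_0^2 .$$

*Proof.* Let $P(t)$ be the projection on the column space of $e^{[t]/2}Z$. The solutions of Tyler's equation are exactly the matrices $Z'e^{[t]}Z$ for which $P_{ii}(t)=d/n$ for all $i$.

The derivative of $P(t)$ in the direction $v$ is
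$$\tfrac12\{[v]P(t)+P(t)[v]\}-P(t)[v]P(t).$$
Its $i$th column has length at most $2|v|_\infty|P(t)e_i|$. Hence $|P(t)e_i-Pe_i|\le(e^{2|t|_\infty}-1)|Pe_i|$. If $|\delta|_\infty\le1$, there is therefore $t_0>0$, depending only on $\omega_0$, such that
$$\omega(P(t)e_i)^2\ge\lambda:=\omega_0^2d/(4n)\qquad\text{whenever }|t|_\infty\le t_0 .$$

The Jacobian $J(t)$ of the diagonal of $P(t)$ is given by $(Jv)_i=\sum_jP_{ij}(t)^2(v_i-v_j)$. Let $|t|_\infty\le t_0$ and $v\perp1_n$, and let $m$ be a median of the entries of $v$. For each $i$, at least half of the indices $j$ satisfy $|v_i-v_j|\ge|v_i-m|$. So
$$v'Jv=\tfrac12\sum_{i,j}P_{ij}(t)^2(v_i-v_j)^2\ge\tfrac\lambda2\sum_i(v_i-m)^2\ge\tfrac\lambda2|v|^2 .$$
At a largest entry of $v$ we have $(Jv)_i\ge\lambda(\max v-m)$. At a smallest entry we have $-(Jv)_i\ge\lambda(m-\min v)$. Thus also $|Jv|_\infty\ge\frac\lambda2|v|_\infty$.

Since $\delta\perp1_n$, we can solve the differential equation $J(t)\dot t=-(d/n)\delta$ in $1_n^\perp$, starting at $t=0$. By the last two bounds, $|\dot t|_\infty\le8|\delta|_\infty/\omega_0^2$ and $|\dot t|\le8|\delta|/\omega_0^2$. If the first of these is less than $t_0$, the solution exists up to time one. At that time every $P_{ii}(t)$ equals $d/n$.

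Finally, the diagonal of $P(t)$ is the gradient of $\log\det Z'e^{[t]}Z$. This function is convex, and its Hessian at the solution is positive definite on $1_n^\perp$. So the solution $t$ is unique up to adding a multiple of $1_n$. ∎

**Proof of Theorem 4.1.** The case $d=1$ is trivial, so let $d\ge2$. It suffices to prove the bounds for some multiple $M^*$ of $M$. Indeed, with $m=\operatorname{tr}M^*/d$ we have $\|M^*-mI\|_F\le\|M^*-I\|_F$, and both $m$ and $1/m$ are then $O_p(1)$.

Let the columns of $U$ be an orthonormal basis of the column space of $X$. Denote its rows by $U_i'$. By A2, $\max_i|U_i|^2=O(n^{-\nu})$. Put $U_\pm=D^{\pm1}U$. By A1, $\|U_\pm\|_F=O_p(1)$. The rows of $U_\pm$ are uniformly $o_p(1)$, because
$$\sum_i\Pr(\rho_i^{\pm1}|U_i|>\epsilon)\le(p+1)\epsilon^{-2}E\big[\rho^{\pm2};\ \rho^{\pm1}\max_i|U_i|>\epsilon\big]\to0 .$$
Tyler's equation is unchanged when individual residuals are rescaled. We may therefore replace the residual matrices of $DQ$ and $DG$ by $\Pi Q$ and $\Pi G$, where $\Pi=I-U_-U_+'$.

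*Case $\gamma>0$.* Put $P^0=QQ'$. For a fixed unit vector $v$,
$$P^0v=\theta v+\sqrt{\theta(1-\theta)}\,w,$$
where $\theta\sim\mathrm{Beta}(d/2,(n-d)/2)$ and $w$ is uniform on the unit sphere of $v^\perp$. The variable $\theta$ concentrates exponentially around $d/n$ and has variance at most $2d/n^2$.

When $v=e_i$, represent $w$ as a normalized Gaussian vector. This shows that $\omega(w)\ge c_0$ outside an event of exponentially small probability. Hence
$$\max_i|P^0_{ii}-d/n|=o_p(1),\qquad\sum_i(P^0_{ii}-d/n)^2=O_p(1),\qquad\min_i\omega(P^0e_i)\ge c_0, \tag{A.1}$$
the last with probability tending to one.

Next take $v$ proportional to a column of $U_\pm$, which is independent of $Q$. Since $|w|_\infty=o_p(1)$, the rows of $P^0U_\pm$ are uniformly $o_p(1)$.

Let $P_-$ be the projection on the column space of $U_-$. It has fixed rank and is independent of $Q$, so $\|P_-P^0\|^2\to\gamma$ in probability. Also $|\Pi v|\ge|(I-P_-)v|$ for every $v$. Therefore $M_0=Q'\Pi'\Pi Q$ has smallest eigenvalue at least $1-\gamma-o_p(1)$. The identity
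$$M_0-I=Q'(U_+U_-'U_-U_+'-U_-U_+'-U_+U_-')Q$$
gives $\|M_0-I\|_F=O_p(1)$ and $\max_i|(M_0-I)Q'e_i|=o_p(1)$.

The projection on the column space of $Z=\Pi Q$ is $P=\Pi QM_0^{-1}Q'\Pi'$. Uniformly in $i$, and in Euclidean norm,
$$\Pi'e_i=e_i+o_p(1),\qquad M_0^{-1}Q'e_i=Q'e_i+o_p(1),\qquad\Pi P^0e_i=P^0e_i+o_p(1).$$
Thus $\max_i|(P-P^0)e_i|=o_p(1)$. The ranges of $P$ and $P^0$ share a subspace of codimension at most $p+1$, so $\|P-P^0\|_F^2\le2(p+1)$. It follows that (A.1) also holds for $P$.

Lemma A.1 now gives $M^*=Z'e^{[t]}Z$ with $|t|_\infty=o_p(1)$ and $|t|=O_p(1)$. The required bounds follow from
$$\|M^*-M_0\|_F\le\|\Pi\|^2\|e^{[t]}-I\|_F,\qquad M^*\ge e^{-|t|_\infty}M_0 .$$

*Case $\gamma=0$.* Let $Z$ and $Z_0$ be obtained from $\Pi G$ and $G$ by scaling each row to unit length. Call their rows $z_i'$ and $u_i'$. Since $\|U_+'G\|_F^2=O_p(d)$,
$$\|Z-Z_0\|_F^2\le O_p(1)\sum_i\min\Big\{1,\frac{d\,|U_i|^2}{\rho_i^2|g_i|^2}\Big\}.$$
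For $d\ge3$ the sum has bounded expectation. For $d=2$ its expectation is $O(\sqrt n)$, by $\min(1,x^2)\le x$. In both cases $\|Z-Z_0\|_F^2=o_p(n/d)$.

Put $S=G'G/n$, $S_0=(d/n)Z_0'Z_0$ and $S_1=(d/n)Z'Z$. We have $\|S-I\|=o_p(1)$ and
$$E\|S-S_0\|_F^2=E\Big\|\frac1n\sum_i(|g_i|^2-d)u_iu_i'\Big\|_F^2=\frac{2d}n .$$
It follows that $\|S_1-S\|_F=o_p(1)$, and that $\|Z\|^2$ and $\|Z_0\|^2$ both equal $(1+o_p(1))n/d$.

In Lemma A.1 we have $\delta_i=z_i'S_1^{-1}z_i-1$. So $|\delta|_\infty=o_p(1)$ and
$$|\delta_i|\le|u_i'S^{-1}u_i-1|+|(S_1^{-1}-S^{-1})u_i|+2\|S_1^{-1}\|\,|z_i-u_i|.$$
By the Sherman–Morrison formula and the law of an inverse Wishart quadratic form, $u_i'S^{-1}u_i=n/(|g_i|^2+\chi^2_{n-d})$, with independent terms in the denominator. This has the law of $n/\chi_n^2$. The first term in the bound thus has second moment $O(1/n)$, and altogether $|\delta|^2=o_p(n/d)$.

There is $c_0>0$ such that $\Pr\{d(u_1'v)^2\ge c_0\}\ge0.9$ for all $d$ and all unit vectors $v$. The sets in question form a Vapnik–Chervonenkis class of dimension $O(d)=o(n)$. With probability tending to one, every unit $v$ therefore satisfies $d(u_i'v)^2\ge c_0$ for at least $3n/4$ indices. Then $\omega(Z_0v)^2\ge c_0n/(4d)$. By the bounds on $\|Z-Z_0\|$ and $\|Z\|$, the ratio $\omega(y)/|y|$ is bounded below on the column space of $Z$. This applies in particular to $y=Pe_i$.

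Lemma A.1 now gives the solution $V=(d/n)Z'e^{[t]}Z$, with $|t|_\infty=o_p(1)$ and $|t|^2=o_p(n/d)$. Since $Z$ has unit rows,
$$\|V-S_1\|_F\le(d/n)\|Z\|\,\|e^{[t]}-I\|_F=o_p(1).$$
Take $M^*=n(R')^{-1}VR^{-1}$. Then $\|M^*-I\|_F\le\|S^{-1}\|\,\|V-S\|_F=o_p(1)$. ∎

### A.2 Univariate Fits in Random Directions

Assume A1–A3 and U1–U3. Fix one component of $\hat b$ and drop its index, so that U2 involves coefficients $c=(c_i)$ and a function $\psi$. With $\ell$ as in Section 4.4, let $l$ be the vector with entries $c_i\ell(\rho_i)$. Then $E|l|^2\le C$. For $u\in\mathbb R^n$ define
$$\Theta(u)=n\,\hat b(Du),\qquad N(u)=\Theta(u)-\sqrt n\,l'u .$$
Both functions are odd and homogeneous of degree one.

We need a smooth approximation to the nonlinear part $N$. Given $\epsilon>0$, choose $\chi(r,x)$, odd in $x$ and with bounded first and second $x$-derivatives $\dot\chi$ and $\ddot\chi$, such that
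$$E\dot\chi(r,g_0)=0\ \text{ for all }r,\qquad E\{\psi(\rho g_0)-\ell(\rho)g_0-\chi(\rho,g_0)\}^2\le\epsilon^2 .$$
To construct it, approximate $\psi$ in $L^2(F)$ by an odd $\tilde\psi\in C_c^\infty$. Then take
$$\chi(r,x)=1\{r\le r_0\}\{\tilde\psi(rx)-xE[g_0\tilde\psi(rg_0)]\}$$
with $r_0$ large. Put $\Psi(u)=\sum_ic_i\chi(\rho_i,\sqrt n\,u_i)$. Constants that depend on $\chi$ are written $C_\chi$.

Call a random vector in $\mathbb R^n$ *spherical* if it is independent of $D$ and has an orthogonally invariant law. The same term applies to a pair of vectors, with one orthogonal matrix acting on both. Let $\mathcal A_0=\{\max_i\rho_i\le\sqrt n/2\}$. By A1, $\Pr(\mathcal A_0)\to1$.

**Lemma A.2.**

(a) *If $u$ is spherical and $|u|\to1$ in probability, then $N(u)=\Psi(u)+\Delta+o_p(1)$, where $E\Delta^2\le C\epsilon^2$.*

(b) *If $(u,\tilde u)$ is spherical, $0<|u|=O_p(1)$ and $|u-\tilde u|/|u|=o_p(1)$, then $N(u)-N(\tilde u)$ and $\Theta(u)-\Theta(\tilde u)$ are $o_p(1)$.*

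(c) *If $u$ is a spherical unit vector, then $E[|\Theta(u)|^m;\mathcal A_0]\le C_m$ for every $m$.*

*Proof.* Consider any spherical pair, and condition on $D$ and $|u-\tilde u|$. Coordinate sign changes remove all cross terms, and the coordinates are exchangeable. Hence
$$E\big[\{\Psi(u)-\Psi(\tilde u)\}^2\,\big|\,D,|u-\tilde u|\big]\le C_\chi|u-\tilde u|^2 . \tag{A.2}$$
In the same way, $\sqrt n\,l'(u-\tilde u)$ has conditional second moment $|l|^2|u-\tilde u|^2$.

For (a), multiply $u/|u|$ by an independent radius to obtain $g\sim N_n(0,I)$. The entries of $Dg$ are independent with law $F$. So U2 gives the assertion at the point $g/\sqrt n$. Homogeneity gives $N(u)=N(g/\sqrt n)+o_p(1)$, and (A.2) gives $\Psi(u)=\Psi(g/\sqrt n)+o_p(1)$.

For (b), divide both vectors by $|u|$, apply (a) and (A.2), and let $\epsilon\to0$.

For (c), use the same $g$. The event $\sqrt n\le|g|\le2\sqrt n$ is independent of $(D,u)$ and has probability bounded below. On its intersection with $\mathcal A_0$ we have $|Dg|\le n$ and $|\Theta(u)|\le\sqrt n|\hat b(Dg)|$. Now apply U3. ∎

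Let $q_1,\dots,q_d$ be the columns of $Q$. Let $\mathcal S_k$ be the span of the first $k$ of them, with projection $P_k$. Define
$$\mathcal G_k=\sigma(D,\mathcal S_k,q_{k+1},\dots,q_d).$$
These $\sigma$-fields increase as $k$ decreases. Given $\mathcal G_k$, the vector $q_k$ is uniform on the unit sphere of $\mathcal S_k$.

Replacing $Q$ by $QO$ changes $M$ to $O'MO$. Therefore $QMQ'$ is $\mathcal G_d$-measurable. Let $M_k$ be its compression to $\mathcal S_k$, and put $K=Q(M-I)Q'$.

Fix a large $\kappa$. Let $\mathcal A\in\mathcal G_d$ be the subset of $\mathcal A_0$ on which $M$ exists uniquely and
$$\|M-I\|_F\le\kappa_n,\qquad\|M^{-1}\|\le\kappa,\qquad|l|\le\kappa\ \text{ for every component of }\hat b .$$
Here $\kappa_n=\kappa$ if $\gamma>0$, while $\kappa_n\downarrow0$ sufficiently slowly if $\gamma=0$. By Theorem 4.1, $\liminf\Pr(\mathcal A)$ can be made arbitrarily close to one. Write $E^*$ for expectation restricted to $\mathcal A$. Statements in probability that involve $M$ are understood on $\mathcal A$, and constants may depend on $\kappa$.

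Let $\Gamma$ denote either $M_k^{-1}$ or $M_k^{-1/2}$, acting on $\mathcal S_k$. On $\mathcal A$ its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and $\|\Gamma-I\|_F\le C\|M_k-I\|_F\le C$. Given $\mathcal G_d$, each $q_j$ is uniform on the unit sphere of $\mathcal S_d$. Consequently
$$E^*|Kq_j|^m\le C_m(\kappa_n/\sqrt d)^m,\qquad E^*\|\Gamma-I\|_F^2\le Ck\kappa_n^2/d . \tag{A.3}$$
We shall also use Bessel's inequality,
$$k\,\big|E[\Phi(q_k)q_k\mid\mathcal G_k]\big|^2\le E[\Phi(q_k)^2\mid\mathcal G_k]. \tag{A.4}$$
Here and below, the function $\Phi$ may depend on $\mathcal G_k$.

**Lemma A.3.** *For every sequence $k=k_n\le d$:*

(a) *$E^*|N(\Gamma q_k)|^m+E^*|N(q_k)|^m\le C_m$ for every $m$;*

(b) *$E^*\{N(\Gamma q_k)-N(q_k)\}^2\to0$;*

(c) *if $k\to\infty$, then $k\,E^*\big|E[N(q_k)q_k\mid\mathcal G_k]\big|^2\to0$.*

*Proof.* Multiply $q_k$ by an independent radius to obtain a vector $\zeta$ whose conditional law given $\mathcal G_k$ is $N(0,P_k/k)$. This vector is spherical, and $|\zeta|$ and $1/|\zeta|$ are tight.

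(a) Let $\lambda_j$ be the eigenvalues of $\Gamma$. Conditionally on $\mathcal G_k$, the likelihood ratio of $\Gamma\zeta$ with respect to $\zeta$ has moment of order $r$ equal to
$$\prod_j\lambda_j^{1-r}\{r-(r-1)\lambda_j^2\}^{-1/2}.$$
The logarithm of each factor vanishes at $\lambda_j=1$, and so does its derivative. For $r>1$ sufficiently near one, the product is therefore at most $\exp(C\|\Gamma-I\|_F^2)\le C$ on $\mathcal A$. By Hölder's inequality there is a fixed $m_0$ such that
$$E^*\Phi(\Gamma\zeta)\le C\{E^*\Phi(\zeta)^{m_0}\}^{1/m_0}\qquad(\Phi\ge0). \tag{A.5}$$
In (A.5), $\Phi$ may also depend on variables that are conditionally independent of $\zeta$. Take $\Phi(z)=|N(z/|z|)|^m$ and apply Lemma A.2(c), together with $|l|\le\kappa$.

(b) By (a) and homogeneity, it suffices to prove $N(\Gamma\zeta)-N(\zeta)=o_p(1)$. After passing to a subsequence there are two cases.

*Suppose that $k/n\to0$.* Then $\theta=(k\kappa_n^2/d)^{1/4}\to0$. Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$. Lemma A.2(b) gives
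$$N(\zeta+\theta\tilde\zeta)-N(\zeta)=o_p(1).$$
By (A.5), it follows that $N(\Gamma\zeta+\theta\tilde\zeta)-N(\Gamma\zeta)=o_p(1)$.

Given $\mathcal G_k$ and $\zeta$, the laws of $\zeta+\theta\tilde\zeta$ and $\Gamma\zeta+\theta\tilde\zeta$ differ in total variation by at most $\sqrt k|\Gamma\zeta-\zeta|/\theta$. By (A.3), this bound has $E^*$-expectation $O(\theta)$. Hence $N(\zeta+\theta\tilde\zeta)-N(\Gamma\zeta)=o_p(1)$ as well. Subtracting this from the displayed relation proves the claim.

*Suppose that $k/n\ge c_0$.* By Lemma A.2(a) and (A.5), it suffices to prove $\Psi(\Gamma\zeta)-\Psi(\zeta)=o_p(1)$ for each fixed $\chi$.

Write $\nabla\Psi=\sqrt n\,h$, where $h_i(u)=c_i\dot\chi(\rho_i,\sqrt n\,u_i)$. The map $h$ has Lipschitz constant at most $C_\chi\sqrt n\,|c|_\infty$. Put $\bar h=E[h(\zeta)\mid\mathcal G_k]$ and $\sigma_i^2=n(P_k)_{ii}/k$. Since $E\dot\chi(r,g_0)=0$, we have $|\bar h_i|\le C_\chi|c_i||\sigma_i-1|$. Also $E(\sigma_i^2-1)^2\le2/k$. Thus, for every $k$,
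$$E\sum_i(1+\sigma_i^2)\bar h_i^2\le C_\chi/k . \tag{A.6}$$

The difference $\Psi(\Gamma\zeta)-\Psi(\zeta)$ is odd in $\zeta$, so its conditional mean is zero. By the Gaussian Poincaré inequality, its conditional second moment on $\mathcal A$ is at most
$$C\,E\big[|h(\Gamma\zeta)-h(\zeta)|^2+|(\Gamma-I)P_kh(\zeta)|^2\ \big|\ \mathcal G_k\big].$$
The first term contributes at most $C_\chi|c|_\infty^2\|\Gamma-I\|_F^2$. For the second, the Poincaré inequality gives
$$E[(v'h(\zeta))^2\mid\mathcal G_k]\le|\bar h|^2+C_\chi|c|_\infty^2$$
for every unit vector $v$. The second term therefore contributes at most $C\|\Gamma-I\|_F^2(|\bar h|^2+C_\chi|c|_\infty^2)$. Both bounds tend to zero in $E^*$-mean, by U2 and (A.6).

(c) Homogeneity and $E|\zeta|^2=1$ give $E[N(q_k)q_k\mid\mathcal G_k]=E[N(\zeta)\zeta\mid\mathcal G_k]$.

The fourth moments of $N(\zeta)$ and $\Psi(\zeta)$ on $\mathcal A$ are bounded, by (a) and Khintchine's inequality respectively. Lemma A.2(a) therefore yields
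$$\limsup E^*\{N(\zeta)-\Psi(\zeta)\}^2\le C\epsilon^2 .$$
Inequality (A.4) also holds with $\zeta$ in place of $q_k$, so it suffices to treat $\Psi$.

Gaussian integration by parts gives
$$k\,\big|E[\Psi(\zeta)\zeta\mid\mathcal G_k]\big|^2=(n/k)\,\bar h'P_k\bar h .$$
The vector $\bar h$ depends only on $D$ and the diagonal of $P_k$. Coordinate sign changes thus remove the off-diagonal terms from the unrestricted expectation. What remains is $E\sum_i\sigma_i^2\bar h_i^2$, which tends to zero by (A.6). ∎

### A.3 Asymptotic Normality of $\hat{\mathcal B}$

By Lemma 2.1, applied to the triangular factor of $\Sigma$, we may assume that $\mathcal B=0$, $\Sigma=I$ and $L'L=I_s$. Put
$$\eta=n\hat{\mathcal B}(DQ),\qquad\xi=n\,\hat b(DQ),$$
with columns $\eta_k$ and $\xi_k$. Both matrices are independent of $R$. By Lemma 2.1 again,
$$\sqrt n\,\hat{\mathcal B}(DG)=\eta R/\sqrt n . \tag{A.7}$$

**Lemma A.4.** $\max_{k\le d}E^*|\eta_k-\xi_k|^2\to0$.

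*Proof.* Fix a component of $\hat b$ and a sequence $k=k_n$. Write $M=T'T$, where $T$ is upper triangular with positive diagonal. Let $z_j$ be the columns of $QT^{-1}$. Then
$$z_j\in\mathcal S_j,\qquad T_{jk}=z_j'QMQ'q_k,\qquad\sum_{j\le k}z_jT_{jk}=q_k .$$
The last identity shows that the linear part of $\Theta$ cancels from $\eta_k-\xi_k$. For $j<k$ we have $z_j'q_k=0$, and so $T_{jk}=z_j'w$ with $w=Kq_k$. Hence
$$\eta_k-\xi_k=\{T_{kk}N(z_k)-N(q_k)\}+\Xi,\qquad\Xi=\sum_{j<k}N(z_j)\,z_j'w . \tag{A.8}$$

*The first term.* Triangularity gives $M_jz_j=T_{jj}q_j$. Since $z_j'M_jz_j=1$,
$$z_j=T_{jj}M_j^{-1}q_j,\qquad T_{jj}^{-2}=q_j'M_j^{-1}q_j .$$
On $\mathcal A$, the numbers $T_{jj}$ are bounded above and away from zero. By (A.3),
$$E^*(T_{jj}^{-2}-1)^2\le E^*\|M_j^{-1}-I\|_F^2/j\le C\kappa_n^2/d\to0 .$$
Lemma A.3(a) and (b) now give
$$\max_jE^*|N(z_j)|^m\le C_m,\qquad\max_jE^*\{T_{jj}N(z_j)-N(q_j)\}^2\to0 . \tag{A.9}$$

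*The second term.* On $\mathcal A$ we have $\sum_j(z_j'w)^2\le\kappa|w|^2$. So $\Xi^2\le\kappa|w|^2\sum_jN(z_j)^2$. By (A.3), (A.9) and the Cauchy–Schwarz inequality, $E^*\Xi^4\le C\kappa_n^4$. This finishes the proof if $\gamma=0$. If $\gamma>0$, it remains only to show that $\Xi=o_p(1)$.

Put $v_j=N(z_j)z_j$ and $\bar v_j=E[v_j\mid\mathcal G_j]$. The vector $v_j$ is $\mathcal G_{j-1}$-measurable, and $w$ is $\mathcal G_j$-measurable for all $j<k$. Thus $(v_j-\bar v_j)'w$, for $j=k-1,\dots,1$, is a martingale difference sequence on $\mathcal A$. Since $E^*\max_jN(z_j)^4\le Cd$ and $E^*|w|^4\le C/d^2$,
$$E^*\Big\{\sum_{j<k}(v_j-\bar v_j)'w\Big\}^2\le E^*\sum_{j<k}(v_j'w)^2\le\kappa E^*\big[|w|^2\max_jN(z_j)^2\big]\le Cd^{-1/2}.$$

For the conditional means, write $\bar v_j=M_j^{-1}E[T_{jj}N(z_j)q_j\mid\mathcal G_j]$. By (A.4) and (A.9), $\sqrt j\,E^*|\bar v_j|\le C$ for all $j$. Adding Lemma A.3(c), we see that this quantity tends to zero uniformly over $j\ge\sqrt d$. Hence $\sum_jE^*|\bar v_j|=o(\sqrt d)$. As $|w|=O_p(d^{-1/2})$, we obtain $\sum_{j<k}\bar v_j'w=o_p(1)$. ∎

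**Proof of Theorem 4.4.** Changing the sign of $q_k$ changes the signs of $\eta_k$ and $\xi_k$. It leaves the other columns and the event $\mathcal A$ unchanged. The columns of $\eta-\xi$ are therefore uncorrelated on $\mathcal A$. Since $R$ is independent of them and $E\|RL\|_F^2=ns$, Lemma A.4 gives
$$E^*\|(\eta-\xi)RL\|_F^2/n\to0,\qquad E^*\|\eta-\xi\|_F^2=o(d). \tag{A.10}$$
As $\kappa$ is arbitrary, it remains to study $\xi$.

Condition on $\mathcal A_0$. The columns of $\xi$ are exchangeable, and their joint law is invariant under separate sign changes. They have bounded moments of all orders, by Lemma A.2(c).

For fixed $k$, the vector $q_k$ and the $k$th column of $G/\sqrt n$ form a spherical pair at distance $o_p(1)$. By Lemma A.2(b) and U2, the $j$th entry of $\xi_k$ equals
$$\sum_ic_{ij}\psi_j(\rho_iG_{ik})+o_p(1).$$
Terms with different $k$ are uncorrelated, because the $\psi_j$ are odd. By the Lindeberg theorem, any fixed number of columns converge jointly to independent $N(0,\Omega)$ vectors. Their joint moments converge too.

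Let $\theta_1,\dots,\theta_d\in\mathbb R^{p+1}$ be nonrandom, with $\sum_k|\theta_k|^2\le C$. By exchangeability we may order them by decreasing length. Then $\sum_{k>m}|\theta_k|^4\le C/m$. By the convergence of moments for pairs of columns,
$$E\Big\{\sum_{k>m}\theta_k'(\xi_k\xi_k'-\Omega)\theta_k\Big\}^2\le C/m+o(1). \tag{A.11}$$

Sign symmetry gives $E\exp(\mathrm i\sum_k\theta_k'\xi_k)=E\prod_k\cos(\theta_k'\xi_k)$. Now use (A.11) and the inequality $|\cos x-e^{-x^2/2}|\le x^4$. They show that the product over $k>m$ differs from $\exp(-\frac12\sum_{k>m}\theta_k'\Omega\theta_k)$ by at most $C/\sqrt m+o(1)$ in mean. The first $m$ factors are handled by joint convergence. Letting $n\to\infty$ and then $m\to\infty$, we obtain
$$E\exp\Big(\mathrm i\sum_k\theta_k'\xi_k\Big)-\exp\Big(-\frac12\sum_k\theta_k'\Omega\theta_k\Big)\to0,$$
uniformly over such $\theta_k$.

Let $r_k'$ be the rows of $RL/\sqrt n$. Then $\sum_kr_kr_k'=L'G'GL/n\to I_s$ in probability. Condition on $R$ and take $\theta_k=\Upsilon r_k$, where $\Upsilon$ is a fixed $(p+1)\times s$ matrix. The characteristic function of $\xi RL/\sqrt n$ at $\Upsilon$ then tends to $\exp\{-\frac12\operatorname{tr}(\Upsilon'\Omega\Upsilon)\}$. With (A.7) and (A.10), this proves (4.1).

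Now let $d\to\infty$. The left side of (4.2) is $\eta H\eta'$, where $H=RR'/(nd)$. We have $\|H\|=O_p(1/d)$, $\|H\|_F^2=O_p(1/d)$ and $\operatorname{tr}H\to1$ in probability. By (A.10), we may replace $\eta$ by $\xi$.

Given $R$, the off-diagonal sum $\sum_{j\ne k}H_{jk}\xi_j\xi_k'$ has second moment at most $C\|H\|_F^2$, by sign symmetry. The sum $\sum_kH_{kk}(\xi_k\xi_k'-\Omega)$ is $o_p(1)$, by the calculation in (A.11). This proves (4.2). ∎

### A.4 The R and GR Estimates

**Proof of Theorems 4.2 and 4.3.** We verify U1–U3.

*Condition U1.* Only local boundedness needs proof. Put $\hat\mu=X_c\hat\beta$. Since $\mathcal D$ is a seminorm, $\mathcal D(\hat\mu)\le2\mathcal D(y)\le C\sqrt n|y|$. Let $\mu$ lie in the column space of $X_c$. In the R case, $\mathcal D(\mu)\ge a(n)|\mu|_\infty$. In the GR case, $\mathcal D(\mu)\ge\mu'W\mu/(2|\mu|)\ge c_0|\mu|$. Also $|\hat\beta_0|\le|y|+|\hat\mu|$. Hence
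$$|\hat b(y)|\le Cn|y|. \tag{A.12}$$

*Condition U2.* This is the classical univariate theory; see Jaeckel (1972), Sievers (1983), Heiler and Willers (1988), and Hettmansperger and McKean (2011, Chapter 3). It states that
$$\sqrt n\,\hat\beta_0=n^{-1/2}1_n'\psi_S(y)+o_p(1),$$
$$\sqrt n\,\hat\beta_R=n^{-1/2}\Lambda^{-1}X_c'\psi_\varphi(y)+o_p(1),\qquad\sqrt n\,\hat\beta_{GR}=n^{-1/2}\Lambda_1^{-1}X_c'W\psi_\varphi(y)+o_p(1).$$
These representations hold for nondecreasing square integrable scores when $f$ has finite Fisher information, $f(0)>0$, the design limits exist, and the largest leverage of $X_c$ tends to zero. In the GR case the leverage condition is also required of $WX_c$. It holds because the $i$th row of $WX_c$ has length at most $|x_i|+C$.

*Condition U3.* By (A.12) and A2, it suffices to prove that for every $m$,
$$\Pr(|\hat\mu|>t)+\Pr(\sqrt n|\hat\beta_0|>t)\le C_mt^{-m},\qquad1\le t\le n^{\nu/4}. \tag{A.13}$$
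Below, $\mu$ lies in the column space of $X$ and $|\mu|\le2t$. By A2, $|\mu|_\infty\to0$ uniformly.

If $\varphi$ is not the sign score, use A4 to write $\varphi=\varphi_1+\varphi_2$. Here $\varphi_1$ is continuous, has a constant positive slope on an interval $[u_0,u_1]\subset(0,1)$, and is constant on each side of it. The function $\varphi_2$ is nondecreasing. Let $a_1$ and $a_2$ be the corresponding scores.

Let $\mathcal D_1$ be any of three convex criteria: the R dispersion with scores $a_1$, the GR dispersion, or $\sum_i|y_i|$. Put $\Delta(\mu)=\mathcal D_1(y-\mu)-\mathcal D_1(y)$.

Write $v=\mu-\tilde\mu$. Integrating the absolute value of the partial derivative in $y_i$ shows that changing $y_i$ changes $\Delta(\mu)-\Delta(\tilde\mu)$ by at most $C(|v_i|+n^{-1}\sum_j|v_j|)$. By McDiarmid's inequality, $\Delta-E\Delta$ has sub-Gaussian increments for the metric $C|\mu-\tilde\mu|$. Dudley's tail bound (Vershynin, 2018, Section 8.1), applied in dimension $p+1$, gives
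$$\Pr\Big\{\sup_{|\mu|\le2t}|\Delta(\mu)-E\Delta(\mu)|>\epsilon t^2\Big\}\le C_\epsilon e^{-t^2/C_\epsilon}\qquad(\epsilon>0). \tag{A.14}$$

Next we bound the means. Since $f$ is symmetric, continuous, positive and bounded, the third criterion satisfies $c_0|\mu|^2\le E\Delta(\mu)\le C|\mu|^2$. For the first two criteria, take $\mu\perp1_n$. Applying the same reasoning to $y_i-y_j$ gives $E\Delta(\mu)\ge c_0\mu'W\mu\ge c_0|\mu|^2$ in the GR case.

In the R case, the gradient of $E\Delta$ at zero is a multiple of $1_n$. Differentiating the expected scores shows that the Hessian at $\mu$ has quadratic form $\sum_{i<j}\omega_{ij}(v_i-v_j)^2$, where
$$\omega_{ij}=\int f(x+\mu_i)f(x+\mu_j)\,E\{a_1(n_{ij}(x)+2)-a_1(n_{ij}(x)+1)\}\,dx .$$
Here $n_{ij}(x)=\#\{k\ne i,j:\ y_k-\mu_k<x\}$. Restrict the integral to a compact interval on which $u_0<F(x)<u_1$. The law of large numbers then gives $\omega_{ij}\ge c_0/n$, uniformly. So again $E\Delta(\mu)\ge c_0|\mu|^2$.

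It remains to account for $\varphi_2$. Let $\pi_i$ be the rank of $y_i$, and let $\bar a_2$ be the mean of the scores $a_2$. For $\mu\perp1_n$, convexity shows that the dispersion with scores $a_2$ changes by at least $-|\mu|Z_2$, where
$$Z_2=\Big|\sum_iU_i\{a_2(\pi_i)-\bar a_2\}\Big| .$$
By A4 and monotonicity, $n^{-1}\sum_i|a_2(i)|^m\le C_m$. The ranks are negatively associated (Joag-Dev and Proschan, 1983). Centered negatively associated variables satisfy Rosenthal's inequality (Shao, 2000):
$$E\Big|\sum_i\zeta_i\Big|^m\le C_m\Big\{\Big(\sum_iE\zeta_i^2\Big)^{m/2}+\sum_iE|\zeta_i|^m\Big\},\qquad m\ge2 .$$
Apply it separately to the positive and negative entries in each column of $U$. This gives $EZ_2^m\le C_m$.

Combining these bounds with (A.14), we find that with probability at least $1-C_mt^{-m}$, the inequality $\mathcal D(y-\mu)>\mathcal D(y)$ holds for all $\mu\perp1_n$ with $|\mu|=t$. By convexity, $|\hat\mu|\le t$ on this event. For the sign score, $\hat\mu+\hat\beta_01_n$ minimizes the third criterion over the column space of $X$, and the same argument applies directly.

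For the intercept, use the third criterion. Suppose that $|\hat\mu|\le\epsilon t$ and that the event in (A.14) does not occur. For small fixed $\epsilon$,
$$\Delta(\hat\mu\pm t1_n/\sqrt n)-\Delta(\hat\mu)\ge(c_0-C\epsilon^2-2\epsilon)t^2>0 .$$
Since $\hat\beta_0$ minimizes the convex function $\beta_0\mapsto\Delta(\hat\mu+\beta_01_n)$, we get $\sqrt n|\hat\beta_0|\le t$. This proves (A.13).

Theorem 4.4 now applies. The matrix $\Omega$ is block diagonal because $X_c'1_n=0$ and $W1_n=0$. ∎

### A.5 Asymptotic Normality of $\bar{\mathcal B}$

**Proof of Theorem 4.5.** Make the reduction of Section A.3. Then $\sqrt n\,\bar{\mathcal B}(DG)=\bar\eta R/\sqrt n$, where $\bar\eta=n\bar{\mathcal B}(DQ)$. Any square root of $M$ may be used in (2.3). With the symmetric root, a given row of $\bar\eta$ equals $\sqrt n\,l'Q+r'Q$, where
$$r=d\,M_d^{1/2}E[N(M_d^{-1/2}q_d)\,q_d\mid\mathcal G_d].$$

Suppose that $d\to\infty$. Lemma A.3(b), Lemma A.3(c) and (A.4) give $E^*|r|^2=o(d)$. Given $\mathcal G_d$, the vector $Q'r$ is uniform on a sphere of radius $|r|$ in $\mathbb R^d$. Hence
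$$E^*|r'QRL|^2/n=sE^*|r|^2/d\to0 .$$
The corresponding row of $\sqrt n\,\bar{\mathcal B}L$ is therefore
$$\sum_ic_i\ell(\rho_i)\,g_i'L+o_p(1).$$
The vectors $L'g_i$ are $N_s(0,I)$, so the Lindeberg theorem gives the stated joint limit.

Suppose that $d$ is constant. Then $M\to I$ and $R/\sqrt n\to I$ in probability. By Lemma A.3(b), the row of $\bar\eta$ equals $d\int\Theta(Qu)u'\,d\sigma(u)+o_p(1)$. For each $u$, Lemma A.2(b) and U2 give
$$\Theta(Qu)-\sum_ic_i\psi(\rho_ig_i'u)=o_p(1).$$
On $\mathcal A_0$ this difference is bounded in $L^2$, uniformly in $u$, so the relation may be integrated over $u$. The row is thus
$$\sum_ic_i\,d\int\psi(\rho_ig_i'u)\,u'\,d\sigma(u)+o_p(1).$$
The vectors multiplying $c_i$ are independent, identically distributed and spherically symmetric, with covariance $v_d(\psi)I$. The Lindeberg theorem applies again. In both cases the intercepts and slopes are uncorrelated in the limit, because the coefficients $c_i$ of each slope sum to zero.

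Finally, $v_{d_0}(\psi)\le\int\psi^2dF$ by Bessel's inequality. For $d_0=\infty$, equality means that $\psi(\rho g_0)=\ell(\rho)g_0$ almost surely. For finite $d_0\ge2$, it means that $u\mapsto\psi(z'u)$ is almost everywhere linear on the sphere for almost every $z$. Either condition forces $\psi$ to be linear almost everywhere, which $\psi_S$ is not. ∎
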